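# A short proof of the dominance theorem for second-order cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Glover and Sherali characterized the non-dominated second-order cover inequalities of a 0–1 set defined by a knapsack constraint and an upper bound on the sum of the variables. We give a short, self-contained proof of their theorem. It assumes nonnegative knapsack coefficients, a nonempty feasible set, and a cover inequality with positive right-hand side, all of which the original also assumes. The proof measures the amount by which one greedily chosen set misses the knapsack constraint. Non-dominance holds exactly when two differences of coefficients reach this deficit. The theorem follows at once, together with the equivalence of local and global non-dominance. The same set yields a direct enumeration of the non-dominated inequalities and, when the convex hull is full-dimensional, an exact facet criterion.

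**Keywords** Integer programming · Knapsack cover inequalities · Cardinality constraint · Dominance · Facets

**Mathematics Subject Classification** 90C10 · 90C27

## 1 Introduction

Knapsack cover inequalities go back to Balas [1], Hammer et al. [6], and Wolsey [11]. Glover and Sherali [5] showed how to strengthen them when the number of variables equal to one is bounded. With $N=\{1,\dots,n\}$ and a positive integer $u$, their setting is

$$X=\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\ge a_0,\ \ \sum_{j\in N}x_j\le u\Big\}. \tag{1}$$

We assume throughout that

$$a_1\ge a_2\ge\dots\ge a_n\ge0\qquad\text{and}\qquad X\ne\emptyset. \tag{2}$$

This is weaker than Assumption A of [5], which also requires positive coefficients and a round of preprocessing.

The *second-order cover* (SOC) *inequality* of a set $J\subseteq N$ is the best valid lower bound on the sum of the variables in $J$. The main dominance theorem of Glover and Sherali [5, Proposition 7] concerns such inequalities with positive right-hand side. It says that local non-dominance can be decided by trying just two changes to $J$: deleting its last index, and adding the first index outside it. It also derives two strict inequalities between coefficients. A separate result [5, Proposition 3] shows that local non-dominance is equivalent to non-dominance.

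We prove all of these statements in one short cycle of implications. The idea is to start from the heaviest set that just violates the SOC inequality. This set misses the knapsack constraint by some $\delta>0$. Each of the two changes to $J$ then corresponds to one exchange in this set, and the only question is whether that exchange gains at least $\delta$. The strict inequalities need no argument of their own, and no result of [5] is used.

The theorem is due to Glover and Sherali, and theirs is the only earlier proof that we know. Remark 1 identifies the ingredients we share with it. Their sequel [9] treats systems with further two-sided bounds, which we do not consider. Dominance among cuts of this form was studied earlier by Barth [2] for a single 0–1 inequality, and strongest cuts in general by Hooker [7]. Exchanging an index for a heavier one is the standard device for regular 0–1 sets [6]; see Del Pia et al. [3] for a recent use. Tan and Wang [10, Proposition 4] build minimal screening cuts from the points of a cardinality-constrained knapsack set. For right-hand side one, our passage from sets to inequalities in Sect. 4 agrees with theirs.

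Section 2 fixes the notation, and Sect. 3 contains the whole proof. Sections 4 and 5 give two applications, to generating the inequalities and to facets. Section 6 relates the argument to variable fixing.

## 2 Second-order cover inequalities and dominance

We write $a(T)=\sum_{j\in T}a_j$ for the *weight* of a set $T$, define $x(T)$ likewise, and use $T+j$ and $T-j$ for adding and deleting an index.

To avoid boundary cases, append $u$ *dummy* indices of weight zero, and let $N^+=\{1,\dots,n+u\}$. A set $T\subseteq N^+$ is *feasible* if $|T|\le u$ and $a(T)\ge a_0$. Up to dummies, which can always be deleted, the feasible sets are the supports of the points of $X$. Define

$$\rho(I)=\min\{|T\cap I|:\ T\text{ feasible}\}.$$

Adding an index to $I$ raises $\rho(I)$ by 0 or 1, and by 0 if the index is a dummy. The SOC inequality of $J\subseteq N$ is

$$x(J)\ge p,\qquad\text{where } p=\rho(J). \tag{3}$$

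A feasible set with exactly $p$ indices in $J$ is called *tight*.

Let $NJ=N^+-J$, and let $J(h)$ and $NJ(h)$ consist of the $h$ smallest indices of $J$ and of $NJ$. By (2), these are heaviest among the subsets of $J$ and of $NJ$ with at most $h$ elements. Hence $p$ is the least $h$ for which $J(h)\cup NJ(u-h)$ is feasible, which is how $p$ is introduced in [5].

The SOC inequality of $I\subseteq N$ *dominates* (3) if every $x\in[0,1]^n$ with $x(I)\ge\rho(I)$ satisfies (3). Following [5], we call an inequality (3) with $p\ge1$

- *non-dominated* (ND) if it is not dominated by the SOC inequality of any $I\ne J$;
- *locally non-dominated* (LND) if no $I\subsetneq J$ has $\rho(I)=p$ and no $k\in N-J$ has $\rho(J+k)=p+1$.

For $p\ge1$ we use four indices:

| Index | Meaning | Name in [5] |
|---|---|---|
| $s$ | $p$th smallest index of $J$ | $j[p]$ |
| $j_0$ | largest index of $J$ | $j_0$ |
| $k_0$ | smallest index of $NJ$ | $j_0^+$ |
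| $t$ | $(u-p+1)$st smallest index of $NJ$ | $j^{*+}$ |

When $k_0$ or $t$ is a dummy, the corresponding index of [5] is undefined and is given coefficient zero there, so the conventions agree.

## 3 The dominance theorem

Let $J\subseteq N$ have $p=\rho(J)\ge1$, and put

$$R=J(p-1)\cup NJ(u-p+1),\qquad \delta=a_0-a(R). \tag{4}$$

The set $R$ has $u$ elements, but only $p-1$ of them lie in $J$. It is therefore infeasible, which means that $\delta>0$.

**Proposition 1** (Dominance theorem) *Under* (2), *the following are equivalent for an SOC inequality* (3) *with* $p\ge1$:

(i) *it is ND;*

(ii) *it is LND;*

(iii) $\rho(J-j_0)=p-1$ *and* $\rho(J+k_0)=p$;

(iv) $a_{j_0}-a_t\ge\delta$ *and* $a_s-a_{k_0}\ge\delta$.

*In particular, since $\delta>0$, each of them implies $a_{j_0}>a_t$ and $a_s>a_{k_0}$.*

*Proof* (i) ⇒ (ii). An inequality $x(I)\ge p$ with $I\subsetneq J$, or $x(J+k)\ge p+1$, would dominate (3).

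(ii) ⇒ (iii). The only other possible values are $\rho(J-j_0)=p$ and $\rho(J+k_0)=p+1$, and (ii) excludes them.

(iii) ⇒ (iv). Recall that every feasible set has at least $p$ indices in $J$. So a feasible set attaining $\rho(J-j_0)=p-1$ consists of $j_0$, another $p-1$ indices of $J$, and at most $u-p$ indices of $NJ$. Bounding its weight gives

$$a_0\le a(R)+a_{j_0}-a_t .$$

Likewise, a feasible set attaining $\rho(J+k_0)=p$ consists of $p$ indices of $J$ and at most $u-p$ indices of $NJ-k_0$. This gives

$$a_0\le a(R)+a_s-a_{k_0}.$$

(iv) ⇒ (i). Since $j_0$ is lightest in $J$ and $k_0$ is heaviest in $NJ$, condition (iv) shows that all the sets

$$R-t+j\quad(j\in J-R),\qquad\qquad R-k+s\quad(k\in R-J) \tag{5}$$

are tight. Every $j\in J$ belongs to one of them, and every $k\notin J$ is missing from one of them.

Now let $I\subseteq N$ differ from $J$. If there is a $j\in J-I$, take a tight set $T$ containing $j$ and put $T'=T-j$. Otherwise there is a $k\in I-J$; take a tight set $T$ missing $k$ and put $T'=T-j+k$ for any $j\in T\cap J$. Either way,

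$$|T'\cap I|\ge|T\cap I|\ge\rho(I)\qquad\text{and}\qquad|T'\cap J|=p-1.$$

So the incidence vector of $T'\cap N$ satisfies the SOC inequality of $I$ and violates (3). □

**Remark 1** The equivalence of (ii) and (iii), together with the last sentence of Proposition 1, is Proposition 7 of [5]. The equivalence of (i) and (ii) is Proposition 3 of [5].

Some of our ingredients appear there in another role. The fact that $\delta>0$ is their inequality (17), used in the last part of their proof. The first half of (iv) is Step 1 of their checking routine, and the second half amounts to Steps 2 and 3 together. They derive that routine from the theorem, whereas we derive the theorem from (iv).

This reversal removes the following parts of the original argument:

- the comparison of the integer programs that define $\rho$ for different sets;
- the two arguments by contradiction for the strict inequalities;
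- the separate passage from LND to ND, with its three auxiliary integer programs and the dominance criterion [5, Proposition 2] on which it rests;
- the appeal to preprocessing to ensure $j_0>s$.

**Example 1** Take the instance of [5, Example 2], with $a=(13,12,9,7,5,4,3,2,2,2)$, $a_0=25$ and $u=3$. The six ND inequalities found there pass test (iv) as follows.

| $J$ | $p$ | $R$ | $\delta$ | $a_{j_0}-a_t$ | $a_s-a_{k_0}$ |
|---|---|---|---|---|---|
| $\{1,2\}$ | 1 | $\{3,4,5\}$ | 4 | 7 | 4 |
| $\{1,3\}$ | 1 | $\{2,4,5\}$ | 1 | 4 | 1 |
| $\{1,4,5,6\}$ | 1 | $\{2,3,7\}$ | 1 | 1 | 1 |
| $\{1,2,3,4\}$ | 2 | $\{1,5,6\}$ | 3 | 3 | 7 |
| $\{1,2,3,5\}$ | 2 | $\{1,4,6\}$ | 1 | 1 | 5 |
| $\{1,2,4,5,6,7\}$ | 2 | $\{1,3,8\}$ | 1 | 1 | 3 |

For $J=\{1,2,3\}$ we get $p=1$, $R=\{4,5,6\}$ and $\delta=9$, while the two differences are 5 and 6. This inequality is dominated, although both strict inequalities of Proposition 1 hold.

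## 4 Generating the non-dominated inequalities

The first consequence of the theorem contains [5, Corollary 2].

**Corollary 1** *If* (3) *is ND, then $s=p$, every index $j$ with $a_j\ge a_p$ lies in $J$, and $j_0<t$.*

*Proof* Since $a_s>a_{k_0}$, every $j$ with $a_j\ge a_s$ precedes $k_0$ and so lies in $J$. In particular $\{1,\dots,s\}\subseteq J$, whence $s=p$. Finally, $a_{j_0}>a_t$ gives $j_0<t$. □

An ND inequality can therefore be read off from its set $R$. To make this precise, let $R\subseteq N^+$ be any infeasible set with $u$ elements. Let $p$ be the smallest index outside $R$, and define

$$t=\max R,\quad Q=\{k\in R:k>p\},\quad J=\{1,\dots,t\}-Q,\quad j_0=\max J,\quad k_0=\min Q. \tag{6}$$

By (2) the set $\{1,\dots,u\}$ is feasible, so it differs from $R$. Hence $p<t$, and both $Q$ and $J$ are nonempty. Call $R$ *critical* if $R-t+j_0$ and $R-k_0+p$ are both feasible.

**Proposition 2** *Under* (2), *the map that sends $R$ to the inequality $x(J)\ge p$ defined by* (6) *is a bijection from the critical sets onto the ND SOC inequalities.*

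*Proof* Let $R$ be critical. Then $a_{j_0}>a_t\ge0$, so $J\subseteq N$. Also $J(p)=\{1,\dots,p\}$ and $NJ(u-p+1)=Q$.

For $h<p$, the set $J(h)\cup NJ(u-h)$ arises from $R$ by replacing $p-1-h$ indices below $p$ with indices above $t$, so it is infeasible. Since $R-k_0+p$ is feasible, $\rho(J)=p$. Thus $R$ is the set (4) of $J$, which shows that the map is injective. Criticality is exactly condition (iv), so the inequality is ND.

Conversely, let (3) be ND and define $R$ by (4). By Corollary 1, $J(p)=\{1,\dots,p\}$ and $J\subseteq\{1,\dots,t\}$, so (6) returns the same $J$ and $p$. By (iv), $R$ is critical. □

This gives a short alternative to the tree search of [5, Sect. 5].

**Routine GENERATE** For each $A\subseteq N$ with $|A|\le u-1$, do the following.

**Step 1** Complete $A$ with the smallest dummies to a set $R'$ of size $u-1$.

**Step 2** Let $t\in N^+$ be the first index beyond all those of $R'$ for which $R'+t$ is infeasible. If there is none, go to the next $A$.

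**Step 3** If $R'+t$ is critical, output its inequality.

Every critical set $R$ is reached, and only from $A=(R-t)\cap N$. Indeed, the indices below $t$ and outside $R$ lie in $J\subseteq N$, so $R-t$ has the form built in Step 1. If $t-1\in R$, then $t$ is the first index tried in Step 2. Otherwise $j_0=t-1$, so $R-t+(t-1)$ is feasible, and Step 2 again stops at $t$. In particular, there are at most $\sum_{i=0}^{u-1}\binom ni$ ND SOC inequalities.

## 5 Facets

Glover and Sherali give sufficient conditions for (3) to define a facet when $p=1$ or $p=2$ [5, Propositions 11 and 12]. The sets (5) lead to an exact criterion for every $p\ge1$, by the standard method of determining all equations that hold on the face [8].

Put $G=J(p)\cup NJ(u-p)$, which is a tight set. When $p<\min\{u,|J|\}$, let $s'$ be the $(p+1)$st smallest index of $J$ and $t'$ the $(u-p)$th smallest index of $NJ$.

**Proposition 3** *Assume* (2), *and suppose that $\operatorname{conv}(X)$ is full-dimensional. An SOC inequality* (3) *with $p\ge1$ defines a facet if and only if it is ND, $p<\min\{u,|J|\}$, and the sets $G-1+s'$ and $G-t'$ are feasible.*

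*Proof* Suppose that (3) defines a facet. It is not a positive multiple of any of the valid inequalities $x_j\ge0$, $-x_j\ge-1$ or $-x(N)\ge-u$. By full dimension, each of these is therefore strict at some tight set contained in $N$.

A tight set containing $j_0$ and a tight set missing $k_0$ give (iii). So (3) is ND, and $1\in J$ by Corollary 1. A tight set missing the index 1 shows that $p<|J|$, and its weight is at most $a(G-1+s')$. A tight set with fewer than $u$ elements shows that $p<u$, and its weight is at most $a(G-t')$.

Conversely, assume the stated conditions. Let $\pi x=\pi_0$ hold on the face, and set $\pi_k=0$ for the dummies. Then $\pi(T)=\pi_0$ for every tight set $T$. We compare tight sets in four ways.

- The set $G-t'$ stays tight when any $k\in NJ$ with $k\ge t'$ is added. So $\pi_k=0$ for these $k$, including $k=t$.
- The second family in (5) gives $\pi_k=\pi_t$ for all $k\in R-J$. So $\pi$ vanishes on $NJ$.
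- The first family in (5) gives $\pi_j=\pi_s$ for all $j\in J$ with $j\ge s$, including $j=s'$.
- For $i\in J(p)$, the set $G-i+s'$ is tight because $a_i\le a_1$. Comparing it with $G$ gives $\pi_i=\pi_{s'}$.

Hence $\pi x=\pi_0$ is a multiple of $x(J)=p$, and the face has dimension $n-1$. □

**Example 2** The polytope of Example 1 is full-dimensional, since the feasible sets $\{1,2\}$, $\{1,3,4\}$, $\{2,3,4\}$ and $\{1,2,k\}$ for $3\le k\le10$ give eleven affinely independent points. In the order of the table, $G-1+s'$ has weights $28,28,28,26,28,28$, and $G-t'$ has weights $22,25,25,25,25,25$. So $x_1+x_2\ge1$ does not define a facet, and the other five inequalities do, in agreement with [5].

## 6 Connection with variable fixing

The proof of Proposition 1 shows that an SOC inequality with $p\ge1$ is ND exactly when imposing $x(J)=p$ on $X$ forces no variable in $J$ to zero and no variable outside $J$ to one. Condition (iv) is then a pair of variable-fixing tests, of the kind that goes back to Glover [4], applied to this face. The orderings of $J$ and $NJ$ single out the variable on each side that would be fixed first, and this is why two tests suffice.
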